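# The limit of local rules in self-organization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monopolist game of Domingo, Watanabe, and Yamazaki models how a neuron selects one of $n$ equally frequent stimuli. When the total weight is constrained, exactly one player survives with probability one. We ask what the best rule without a constraint achieves, when each player sees only his own wins and losses. Suppose that no single step changes a player's survival probability by more than $\alpha$. We show that the best probability of having exactly one survivor tends to $k\alpha(1-\alpha)^{k-1}$ as $n\to\infty$, where $k=\lfloor 1/\alpha\rfloor$. For slow rules, that is, for $\alpha\to0$, we determine the optimum exactly for every sufficiently large $n$. It is reached by counting wins, and every optimal rule is asymptotically a linear threshold rule. As a consequence, half-spaces are the only maximizers of the probability that exactly one of $n$ exchangeable Gaussian vectors with sum zero lies in a given set.

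## 1. Introduction

Can a neuron choose one stimulus among many if its synapses do not compete? In von der Malsburg's model of orientation selectivity [vdM73], competition comes from a bound on the total synaptic weight. Domingo, Watanabe, and Yamazaki [DWY98] reduced this model to the *monopolist game*, in which stimuli are players and weights are money. They proved that their constrained rule leaves a single player with probability one.

They also argued that a local rule cannot replace the constraint. Their evidence concerns the rule with constant increments and decrements, for which they ran experiments and bounded a substitute for the probability of monopoly. Later papers [ATVW01, Bac07] analyzed the length of the constrained game. The power of local rules in general does not seem to have been studied.

If the players were independent, the best probability of a unique survivor would be $(1-1/n)^{n-1}\approx 1/e$, a familiar barrier in leader election [KPPRT12]. But every step has exactly one winner, and local rules can use this dependence. The rule "survive if you win the first step" never fails. This is hardly learning, since one stimulus decides everything. The real question is whether the dependence can be collected from many steps, each of which matters little. With two players it can: survive if you win a majority of the steps.

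In this paper we show that this is impossible with three or more players (Theorem 1). We then find the limiting trade-off between the importance of one step and the probability of a unique survivor (Theorem 2). Our main result identifies the optimal slow rules and their exact success probability, for every sufficiently large $n$ (Theorem 7). One optimal rule is the constant-increment rule of [DWY98] with suitable parameters. Thus no amount of memory or nonlinearity improves on it. Our proof gives no practical bound on how large $n$ must be, but some bound is needed, because the statement fails for $n=3$.

The form of the question comes from Kalai's treatment of Arrow's theorem [Kal02] and from the Majority Is Stablest theorem [MOO10]. The constant $1/e$ also governs the approximability of satisfiable 1-in-$k$ constraints for large $k$ [GT05], so its appearance as a limit is to be expected. The exact optimum is a problem of isoperimetric type. The closest results are Borell's inequality for two Gaussian vectors [Bor85] and its extensions to several vectors [IM12, Nee13]. These extensions assume nonnegative correlations, or nonnegative conditional correlations. Here all pairs are negatively correlated, the covariance is singular, and the event "exactly one" is not monotone, so we use a different argument. (The proofs of the numbered statements are collected in the Appendix.)

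## 2. Monopolist Game and Local Rules

We first recall the game and then define the class of rules that we study.

<u>The Game</u>

There are $n$ players, each with initial weight $I$. At every step a winner is drawn uniformly and independently from all $n$ players, and the weights are updated. A player whose weight reaches 0 is *bankrupt* forever. The other players are *survivors*.

In the constrained rule of [DWY98], the winner receives $c_{\rm inc}$ and the survivors share this cost equally. In their local rule, the winner receives $c_{\rm inc}$ and every survivor pays a constant $c_{\rm dec}$.

<u>Local Rules</u>

The *record* of player $i$ after $T$ steps is the string $X_i\in\{0,1\}^T$ that marks the steps he won. We call a rule *local* if all players follow the same procedure, and this procedure uses only $n$, the time, the player's own record so far, and private random bits.

Let $f(x)\in[0,1]$ be the probability that a player with record $x$ survives step $T$. Every function $f:\{0,1\}^T\to[0,1]$ arises in this way, so we call $f$ itself a rule. Let $N$ be the number of survivors. We study

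$$P(f)=\Pr\{N=1\}=n\,{\rm E}\Big[f(X_1)\prod_{i=2}^n(1-f(X_i))\Big].$$

This differs from [DWY98] in two ways. First, we do not ask that the survivor be rich, which only strengthens our upper bounds. Second, we do not stop the game when one player is left. Such stopping is itself a global operation, and it would make the question trivial. Indeed, players could raise their weights regardless of their records and quit at independent, widely spread times, and the last one would be declared a monopolist. For the constrained rule stopping makes no difference, since its monopolist is permanent.

<u>Advantage of a Step</u>

The *advantage* of step $s$ is

$$a_s={\rm E}[f\mid x_s=1]-{\rm E}[f\mid x_s=0],$$

where the bits $x_s$ are independent and equal to 1 with probability $1/n$. We put $\alpha(f)=\max_s|a_s|$. This quantity plays the role of a learning rate. Define

$$M_n(\alpha)=\sup\{P(f):\alpha(f)\le\alpha\},\qquad M_n(0+)=\lim_{\alpha\downarrow0}M_n(\alpha),$$

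where the supremum is over all $T$ and $f$.

Survival forever obeys the same bound. If $f$ is defined on infinite records, its conditional expectations given the first $T$ bits have the same advantages at those steps. They converge to $f$ in $L^1$, and $|P(f)-P(f')|\le n{\rm E}|f-f'|$.

**Notations.** We write

$$\rho=\frac1{n-1},\qquad L=\ln n,\qquad p={\rm E}f,\qquad\lambda=np,\qquad V=\sum_sa_s^2 .$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute too. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

We use the biased Fourier expansion; see [OD14]. Let $\chi(x_s)=(nx_s-1)/\sqrt{n-1}$. Every function of a record can be written as $u=\sum_S\hat u(S)\prod_{s\in S}\chi(x_s)$. We denote its parts of the indicated degrees by $u^{=1}$, $u^{\le1}$, and $u^{\ge2}$. In particular,

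$$f^{=1}=\sum_sa_s(x_s-1/n),\qquad\|f^{=1}\|_2^2=\frac{n-1}{n^2}V.\tag{1}$$

For $\sigma>0$ define a norm by $[u]_\sigma^2=\sum_S\sigma^{|S|}\hat u(S)^2$. Two players' bits at the same step have correlation $-\rho$, so

$${\rm E}[u(X_1)v(X_2)]=\sum_S(-\rho)^{|S|}\hat u(S)\hat v(S)\le[u]_\rho[v]_\rho.\tag{2}$$

For $\sigma\le1$, a *$\sigma$-copy* $X'$ of a record $X$ keeps each bit with probability $\sigma$ and redraws it otherwise. The pair $(X,X')$ is exchangeable, and

$$[u]_\sigma^2={\rm E}[u(X)u(X')].\tag{3}$$

Hence $|u|\le v$ implies $[u]_\sigma\le[v]_\sigma$ when $\sigma\le1$.

## 3. Necessity of Constraint

Here we show that a local rule is reliable only if it gives a large role to a single step.

<u>A Fixed Number of Players</u>

The first result adapts Kalai's Fourier argument [Kal02].

**Theorem 1.** We have $M_2(0+)=1$, and $M_n(0+)<1$ for every $n\ge3$.

<u>Many Players</u>

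Suppose that each winner of one of the first $k$ steps survives with probability $\alpha$, and that nobody else survives. For large $n$ these winners are almost always distinct, so $N$ is nearly binomial. With the best choice of $k$, the success probability is close to

$$\Psi(\alpha)=k\alpha(1-\alpha)^{k-1},\qquad k=\lfloor1/\alpha\rfloor .$$

Asymptotically, no local rule does better.

**Theorem 2.** Uniformly in $0<\alpha\le1$, we have $M_n(\alpha)=\Psi(\alpha)+O(n^{-1/3}\ln n)$.

Note that $\Psi(\alpha)\to1/e$ as $\alpha\to0$, and that $\Psi(\alpha)=\alpha$ for $\alpha\ge1/2$. For example, a local rule for many players that succeeds with probability $0.9$ must contain a step whose advantage is at least about $0.9$.

The proof rests on two lemmas, which we use again in Section 4. The first extends (2) to many players. It is important that the functions may change sign.

**Lemma 3.** For $1\le m\le n$ and any real functions $u_1,\dots,u_m$,

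$$\Big|{\rm E}\prod_{i=1}^mu_i(X_i)\Big|\le\prod_{i=1}^m[u_i]_{4m/n}.$$

The second says that the success probability of a rule is nearly determined by its mean and its advantages. Define

$$G(z)=e^{\lambda z}\prod_s(1+a_sz)e^{-a_sz}.$$

**Lemma 4.** If $\lambda\ge10$, then $P(f)<1/4$. If $\lambda\le10$, then $V\le20$ and

$$\Pr\{N=j\}=G^{(j)}(-1)+O\big(\sqrt{V/n}+1/n\big)\qquad(j=0,1).$$

## 4. Optimality Analysis

In this section we fix $n$ and look for the best slow rule. Theorem 2 cannot identify it, because even the constant rule $f=1/n$ reaches $1/e$.

Let $Z_1,\dots,Z_n$ be jointly normal, with mean 0, variance 1, and pairwise correlation $-\rho$. Their sum is zero. Define

$$\beta_n(y)=\Pr\{\text{exactly one }Z_i\text{ exceeds }y\},\qquad\beta_n=\max_y\beta_n(y),$$

and let $t$ be a point where the maximum is attained.

The *counting rule* with level $y$ is $f=\mathbf 1\{T^{-1/2}\sum_s\chi(x_s)>y\}$. As $T\to\infty$, its advantages tend to 0 and $P(f)\to\beta_n(y)$. Thus $M_n(0+)\ge\beta_n$. The counting rule is exactly the local rule of [DWY98], observed at step $T$, with

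$$c_{\rm inc}=c_{\rm dec}=1,\qquad I=T-\Big\lfloor\frac{T+y\sqrt{(n-1)T}}{n}\Big\rfloor .$$

We first show that any serious competitor of the best counting rule has almost the same mean, and a linear part that is almost as large.

**Lemma 5.** For large $n$, we have $\beta_n=e^{-1}(1+L/n)+O(\sqrt L/n)$ and

$$n\bar\Phi(t)=1+O(\sqrt{L/n}),\qquad t=\sqrt{2L}+O(1),\qquad n\phi(t)=\sqrt{2L}+O(1).$$

Moreover, if $\alpha(f)\le1/n$ and $P(f)\ge\beta_n-1/n$, then

$$\lambda=1+O(\sqrt{L/n}),\qquad n\|f^{=1}\|_2\ge\sqrt{2L}-C.$$

Next we estimate the cost of one player's deviation from the threshold. Let $q_j(z)$ be the probability, given $Z_1=z$, that exactly $j$ of $Z_2,\dots,Z_n$ exceed $t$. The gain from letting a player with score $z$ survive is $h(z)=q_0(z)-q_1(z)$. Put $\kappa=\sqrt{(1-\rho)/(1+\rho)}$ and

$$\omega(z)=\begin{cases}|z-t|,&\text{if }|z|\le L,\\ \Phi(L-\kappa|z|),&\text{if }|z|>L.\end{cases}$$

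**Lemma 6.** For large $n$, the function $h(z)$ has the sign of $z-t$, and $|h(z)|\ge c\,(t/n)\,\omega(z)$ for all real $z$.

Thus a deviation by a single player is always harmful. The difficulty is that all players deviate together. We measure the deviation from a threshold rule by a quantity $D$, weighted by $\omega$. Lemma 6 shows that the individual deviations cost at least $ctD$ in total. Using Lemma 3, we show that their interaction returns at most $CD$. Since $t$ grows with $n$, we obtain our main result.

**Theorem 7.** There is an $n_0$ such that for every $n\ge n_0$,

$$M_n(0+)=\beta_n .$$

Moreover, suppose that a sequence of rules for such an $n$ satisfies $\alpha(f)\to0$ and $P(f)\to\beta_n$. Then ${\rm E}\big|f-\mathbf 1\{\ell>t\}\big|\to0$, where $\ell=f^{=1}/\|f^{=1}\|_2$.

By Lemma 5, all that a slow local rule can gain from the stimuli, compared with tossing coins, is about $(\ln n)/(en)$.

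**Corollary 8.** Let $n\ge n_0$ and $d\ge1$. Let $Y_1,\dots,Y_n$ be jointly Gaussian standard vectors in $\mathbb R^d$ with ${\rm Cov}(Y_i,Y_j)=-\rho I_d$ for $i\ne j$. For every measurable $A\subseteq\mathbb R^d$,

$$\Pr\{\text{exactly one }Y_i\text{ lies in }A\}\le\beta_n .$$

Equality holds if and only if $A=\{y:\langle e,y\rangle>t\}$ up to a null set, for some unit vector $e$.

<u>The Case of Three Players</u>

Theorem 7 is false for $n=3$. Let $T$ be odd, and let a player survive when he has an odd number of wins. Every advantage is $3^{1-T}$. The parity patterns $100$, $010$, $001$, and $111$ become equally likely, so $M_3(0+)\ge3/4$.

On the other hand, $\beta_3(y)\le\beta_3(0)=1/2$ for $y\le0$. For $y\ge0$ we have $\beta_3'(y)=3\phi(y)(4\bar\Phi(\sqrt3y)-1)$. The last factor is convex, equals 1 at 0, and is negative for $y\ge0.4$. Since $\phi\le0.4$, we get $\beta_3\le0.5+3\cdot0.4\cdot0.2=0.74$.

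We do not know whether Theorem 7 holds for all $n\ge4$.

## Appendix

Except in the proofs of Theorem 1 and Lemma 3, we assume that $n$ exceeds a suitable absolute constant. The error terms in Section 3 absorb the smaller values.

<u>Section 3</u>

**Proof of Theorem 1.** For $n=2$, use the majority rule with $T$ odd and large.

Let $n\ge3$, and suppose that $\alpha(f)\to0$ and $P(f)\to1$. Then $p\to1/n$ and ${\rm E}[f(X_1)f(X_2)]\to0$. Put $\delta=p(1-p)-\|f^{=1}\|_2^2$, so that $\|f^{\ge2}\|_2^2\le\delta$. By (2),

$${\rm E}[f(X_1)f(X_2)]\ge p^2-\rho\|f^{=1}\|_2^2-\rho^3\delta=p^2-\rho p(1-p)+(\rho-\rho^3)\delta .$$

Here $p^2-\rho p(1-p)\to0$ and $\rho<1$, so $\delta\to0$. By (1) and the central limit theorem, $f$ converges in law to a normal variable with positive variance. This contradicts $0\le f\le1$. □

**Proof of Lemma 3.** The case $m=1$ is clear, so let $m\ge2$. At most one player wins step $s$. Expanding the product therefore gives, for any $r$ distinct players,

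$${\rm E}\prod_{i=1}^r\chi(X_{i,s})=(-1)^r(1-r)\rho^{r/2}.$$

Let $\xi_1,\dots,\xi_T$ be independent variables, equal to 2 with probability $1/3$ and to $-1$ otherwise. For every $r\ge0$,

$${\rm E}\xi_s^r=\frac{2^r+2(-1)^r}{3}\ge|r-1|.$$

Put $U_i=\sum_S|\hat u_i(S)|\rho^{|S|/2}\prod_{s\in S}\xi_s$. Comparing the expansions term by term and using Hölder's inequality, we get

$$\Big|{\rm E}\prod_iu_i(X_i)\Big|\le{\rm E}\prod_iU_i\le\prod_i\|U_i\|_m .$$

We now use the following inequality [Rio09]: if $m\ge2$ and ${\rm E}[Y\mid A]=0$, then $\|A+Y\|_m^2\le\|A\|_m^2+(m-1)\|Y\|_m^2$. When $A$ and $A'$ are functions of $\xi_1,\dots,\xi_{s-1}$, it gives

$$\|A+\xi_sA'\|_m^2\le\|A\|_m^2+4(m-1)\|A'\|_m^2 .$$

By induction on $T$, as in the usual proof of hypercontractivity, $\|U_i\|_m\le[u_i]_{4(m-1)\rho}$. Finally, $(m-1)\rho\le m/n$. □

From now on we put

$$\sigma_m=4m/n,\qquad m_0=\lfloor n/8\rfloor,\qquad\tau=2^n(12\sqrt{m_0}/n)^{m_0-2}.$$

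Note that $\tau$ tends to 0 faster than any power of $1/n$. If $\lambda\le10$ and $m\le m_0$, then $\sigma_m\le1/2$ and

$$[f]_{\sigma_m}\le(p^2+\sigma_mp)^{1/2}\le12\sqrt m/n.\tag{4}$$

**Proof of Lemma 4.** By (2), ${\rm Var}\,N\le\lambda+n(n-1)\rho^2p\le2\lambda$. For $\lambda\ge10$, Chebyshev's inequality gives $P(f)\le2\lambda/(\lambda-1)^2<1/4$.

Let $\lambda\le10$. From (1) and $\|f^{=1}\|_2^2\le p$ we get $V\le20$. Put $b_m=\binom nm{\rm E}\prod_{i\le m}f(X_i)$. By inclusion–exclusion,

$$\Pr\{N=0\}=\sum_m(-1)^mb_m,\qquad\Pr\{N=1\}=\sum_m(-1)^{m-1}m\,b_m .$$

We compare $b_m$ with the Taylor coefficient $G_m$ of $G$ at 0. Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$, we have $|G|\le C$ on the disc $|z|\le2$. Hence $|G_m|\le C2^{-m}$. For $m>m_0$, we keep only $m_0$ factors and obtain $b_m\le\tau$ from Lemma 3 and (4). These terms are negligible.

For $m\le m_0$, first consider $f^{\le1}=c_0+\sum_sa_sx_s$, where $nc_0=\lambda-\sum_sa_s$. Let $e_j(a)$ be the $j$th elementary symmetric polynomial in the advantages. Two players cannot win the same step, so

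$${\rm E}\prod_{i\le m}f^{\le1}(X_i)=\sum_j\binom mjc_0^{m-j}\,j!\,e_j(a)\,n^{-j}=\frac{m!}{n^m}G_m .$$

After multiplication by $\binom nm$, this is $G_m+O(m^22^{-m}/n)$.

It remains to bound ${\rm E}\prod f(X_i)-{\rm E}\prod f^{\le1}(X_i)$, which vanishes for $m\le1$. By telescoping, it is a sum of $m$ expectations, each with one factor $f^{\ge2}$. Each of them would vanish if its other factors were replaced by $p$. Telescoping again, we obtain at most $m^2$ expectations. Each has one factor $f^{\ge2}$, one factor $f-p$ or $f^{=1}$, and remaining factors among $f$, $f^{\le1}$, and $p$. We have

$$[f^{\ge2}]_{\sigma_m}\le\sigma_m\sqrt p\le Cmn^{-3/2},\qquad[f^{=1}]_{\sigma_m}\le[f-p]_{\sigma_m}\le\frac{Cm}{n}\big(\sqrt V+n^{-1/2}\big).$$

By Lemma 3 and (4), the difference multiplied by $\binom nm$ is at most

$$\frac{Cm^4(12\sqrt m)^{m-2}}{m!}\big(\sqrt{V/n}+1/n\big)\le C2^{-m}\big(\sqrt{V/n}+1/n\big)$$

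in absolute value. Summing over $m$ proves the lemma. □

**Proof of Theorem 2.** The case $\alpha=1$ is trivial. Let $\alpha<1$.

We start with a standard extremal argument; compare [Hoe56]. A sum of independent Bernoulli variables with parameters $\pi_j\le\alpha$ equals 1 with probability $\sum_jo_j/\prod_j(1+o_j)$, where $o_j=\pi_j/(1-\pi_j)$. Moving two of the $o_j$ apart, with their sum fixed, decreases the denominator. So we may assume that all parameters but one are 0 or $\alpha$. The probability is affine in the last parameter. Hence it is at most

$$\max_jj\alpha(1-\alpha)^{j-1}=\Psi(\alpha).$$

By taking limits, the same bound holds when an independent Poisson variable is added to the sum. In particular, $\Psi(\alpha)\ge1/e$.

For the upper bound, we may therefore assume $\lambda\le10$ by Lemma 4. Then $a_s\ge-{\rm E}[f\mid x_s=0]\ge-20/n$ for all $s$. Let $A$ consist of the $\lceil n^{1/3}\rceil$ steps with the largest positive advantages, or of all steps with positive advantage if there are fewer. Put $R=\sum_{s\in A}x_s$. Since $R\le1+\binom R2$,

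$$\sum_{s\in A}a_s\le n{\rm E}[fR]\le\lambda+|A|^2/n=\lambda+O(n^{-1/3}).$$

It follows that $|a_s|\le Cn^{-1/3}$ outside $A$. By Lemma A.1 below, $\sum_{s\notin A}a_s^2=O(n^{-1/3}L)$. Thus, on $|z|\le2$,

$$G(z)=e^{\lambda'z}\prod_{s\in A}(1+a_sz)+O(n^{-1/3}L),\qquad\lambda'=\max\Big(0,\lambda-\sum_{s\in A}a_s\Big).$$

The main term is ${\rm E}(1+z)^Y$, where $Y$ is the sum of a Poisson variable with mean $\lambda'$ and independent Bernoulli variables with parameters $a_s$, $s\in A$. By Cauchy's estimate and Lemma 4,

$$P(f)=\Pr\{Y=1\}+O(n^{-1/3}L)\le\Psi(\alpha)+O(n^{-1/3}L).$$

For the lower bound, let $k=\lfloor1/\alpha\rfloor$. If $k\le n^{1/3}$, use the rule described before the theorem. Its advantages are at most $\alpha$, and the first $k$ winners are distinct with probability at least $1-k^2/n$. If $k>n^{1/3}$, then $\Psi(\alpha)=1/e+O(n^{-1/3})$, and the constant rule $f=1/n$ suffices. □

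The next lemma is a version of the level-1 inequality [OD14], with the usual proof.

**Lemma A.1.** Let $\lambda\le10$, and let $|a_s|\le\delta$ for all $s$ in a set $J$, where $\delta>0$. Then $V_J=\sum_{s\in J}a_s^2\le C(\delta+1/n)L$.

**Proof.** We may assume $p>0$. Put $Y=\sum_{s\in J}a_s(x_s-1/n)$ and $\theta=\min(1/\delta,n/40)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\ln{\rm E}e^{\theta Y}\le\theta^2V_J/n$. Jensen's inequality for the density $f/p$ gives

$$\theta\,{\rm E}[fY]/p\le\ln(1/p)+\theta^2V_J/n .$$

Now ${\rm E}[fY]=(n-1)V_J/n^2$. Multiplying by $\lambda$, we get $\theta V_J/2\le\lambda\ln(n/\lambda)+\theta V_J/4$. Hence $V_J\le CL/\theta$. □

<u>Section 4</u>

**Proof of Lemma 5.** Let $\alpha(f)\le1/n$ and $\lambda\le10$. By Lemma A.1, $V=O(L/n)$. So $G(z)=\exp(\lambda z-Vz^2/2)+O(L/n^2)$ on $|z|\le2$. With $\eta(y)=ye^{-y}$, Lemma 4 gives

$$\Pr\{N=0\}=e^{-\lambda}+O(L/n),\qquad P(f)=\eta(\lambda+V)e^{V/2}+O(\sqrt L/n).\tag{5}$$

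Consider the counting rule with level $y$, and let $T\to\infty$. Its advantages are all equal. By the central limit theorem and (1),

$$\lambda\to n\bar\Phi(y),\qquad V\to\frac{n^2\phi(y)^2}{n-1},\qquad\alpha(f)=\sqrt{V/T}\to0 .$$

Suppose that $n\bar\Phi(y)=1+O(\sqrt{L/n})$. The estimate $\phi(y)/\bar\Phi(y)=y+O(1/y)$ shows that both $y$ and $n\phi(y)$ equal $\sqrt{2L}+O(1)$. The limit of $V$ is then $(2L+O(\sqrt L))/n$. Choosing $n\bar\Phi(y)=1$, we get from (5) that

$$\beta_n\ge e^{-1}(1+L/n)-C\sqrt L/n .$$

Now let $\alpha(f)\le1/n$ and $P(f)\ge\beta_n-1/n$. By Lemma 4, $\lambda<10$, so (5) applies. Since $\eta\le1/e$, we have $V\ge(2L-C\sqrt L)/n$. By (1), this gives $n\|f^{=1}\|_2\ge\sqrt{2L}-C$. Since $V=O(L/n)$, we also have $\eta(\lambda+V)\ge1/e-CL/n$. Hence $\lambda=1+O(\sqrt{L/n})$.

Applying the last conclusion to the counting rules with level $t$, we obtain $n\bar\Phi(t)=1+O(\sqrt{L/n})$. The estimates for $t$ and $\phi(t)$ follow as above, and (5) gives the upper bound on $\beta_n$. □

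**Proof of Lemma 6.** Differentiating with respect to each player's threshold gives $\beta_n'(t)=-n\phi(t)h(t)$. Hence $q_0(t)=q_1(t)$.

Let $\nu=n/(n-1)$, and let $\varphi$ be the density of $N(0,\nu)$. The vector $(Z_i)$ has the law of $n$ independent variables with density $\varphi$, conditioned to have sum 0. Let $\zeta_3,\dots,\zeta_n$ be independent standard normal variables with average $\bar\zeta$. Given $Z_1$ and $Z_2$, the remaining coordinates have the law of

$$-\frac{Z_1+Z_2}{n-2}+\sqrt\nu\,(\zeta_j-\bar\zeta),\qquad3\le j\le n.$$

Put $H(y)=\Pr\{\max_j\sqrt\nu(\zeta_j-\bar\zeta)\le y\}$. Marginals of log-concave functions are log-concave [Pre73], so $H$ is log-concave.

*The ratio $q_1/q_0$.* Let $\psi$ be the $(n-2)$-fold convolution of $\varphi\mathbf 1_{(-\infty,t]}$. It has a bounded continuous derivative, and it is positive exactly on $(-\infty,(n-2)t)$. Also,

$$\psi(y)=\varphi^{*(n-2)}(y)\,H\Big(t-\frac y{n-2}\Big).$$

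The first factor is a normal density with variance $\nu(n-2)<n$. Hence $\psi'(y)/\psi(y)+y/n$ is nonincreasing where $\psi>0$.

For $y<(n-1)t$, put

$$R(y)=\frac{q_1(-y)}{q_0(-y)}=(n-1)\frac{\int_t^\infty\varphi(r)\psi(y-r)\,dr}{\int_{-\infty}^t\varphi(r)\psi(y-r)\,dr}.$$

For larger $y$ we have $q_0(-y)=0<q_1(-y)$, and we put $R(y)=\infty$.

Let $Y_+$ and $Y_-$ have densities proportional to the integrands of the numerator and the denominator. Then $Y_+\ge t\ge Y_-$. The variable $Y_-$ is one of $n-1$ exchangeable variables with sum $y$, so ${\rm E}Y_-=y/(n-1)$. Therefore

$$(\ln R)'(y)={\rm E}\frac{\psi'}{\psi}(y-Y_+)-{\rm E}\frac{\psi'}{\psi}(y-Y_-)\ge\frac{{\rm E}Y_+-{\rm E}Y_-}{n}\ge\frac1n\Big(t-\frac y{n-1}\Big).$$

Thus $R$ is increasing. Since $R(-t)=1$, the statement about the sign follows.

On $[-L,L]$ the slope of $\ln R$ is at least $t/(2n)$, and $0<t\le L-1$. So $|\ln R(-z)|$ is at least $t|z-t|/(2n)$ for $|z|\le L$, and at least $t/(2n)$ for $|z|>L$. Both lower bounds are at most 1. Since

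$$|h(z)|=(q_0(z)+q_1(z))\tanh\big(|\ln R(-z)|/2\big),$$

it remains to show that $q_0(z)+q_1(z)\ge c\,\Phi(L-\kappa|z|)$. Note that this bound is at least $c/2$ for $|z|\le L$.

*The sum $q_0+q_1$.* This sum is at least the conditional probability that $Z_3,\dots,Z_n\le t$. Given $Z_1=z$, the variable $Z_2$ has law $N(-\rho z,1-\rho^2)$. Hence

$$q_0(z)+q_1(z)\ge\Pr\{Z_1+Z_2\ge-L\mid Z_1=z\}\,H\Big(t-\frac L{n-2}\Big)\ge\Phi(L-\kappa|z|)\,H\Big(t-\frac L{n-2}\Big).$$

The last factor is at least $\Phi(t-2n^{-1/4})^{n-2}-\Pr\{\bar\zeta<-n^{-1/4}\}$. By Lemma 5, this tends to $1/e$. □

**Proof of Theorem 7.** Fix a large $n$. Take any sequence of rules with $\alpha(f)\to0$ and $\liminf P(f)\ge\beta_n$. In this proof, $o(1)$ refers to this sequence with $n$ fixed, while $C$ and $c$ remain independent of $n$.

Lemma 5 applies to all but finitely many of these rules. So $\|f^{=1}\|_2$ stays away from 0, and

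$$\ell=f^{=1}/\|f^{=1}\|_2=\sum_s\ell_s\chi(x_s)$$

satisfies $\max_s|\ell_s|\to0$. As in work on Gaussian stability such as [Eld15], we compare $f$ with a half-space in the direction of its own linear part. Put

$$f_0=\mathbf 1\{\ell>t\},\qquad g=f-f_0,\qquad f_\theta=f_0+\theta g,\qquad F(\theta)=P(f_\theta),\qquad D={\rm E}[\,|g|\,\omega(\ell)].$$

Note that $|g|\le1$. Also, $g\le0$ where $\ell>t$, and $g\ge0$ elsewhere. We will show that, uniformly for $0\le\theta\le1$,

$$F(0)=\beta_n+o(1),\qquad F'(0)\le-ctD+o(1),\qquad F''(\theta)\le CD+o(1).\tag{6}$$

The normal approximations that we need are stated in Lemma A.2 below. Part (a) of that lemma gives the first relation.

*Step 1: the first derivative.* Given the records, the probability of exactly one survivor is multilinear in the players' survival probabilities. Its derivative in the first one is the probability that no other player survives, minus the probability that exactly one other player survives. By Lemma A.2(b) and Lemma 6,

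$$F'(0)=n{\rm E}[g\,h(\ell)]+o(1)=-n{\rm E}[\,|g|\,|h(\ell)|\,]+o(1)\le-ctD+o(1).$$

*Step 2: norms of the deviation.* Write $g=u+b$, where $u=g\mathbf 1\{|\ell|\le L\}$. Put $\Delta={\rm E}[\,|u|\,|\ell-t|\,]$, so that $\Delta\le D$.

In (3), exchangeability lets us assume that $\ell(X')$ is the score closer to $t$, at the cost of a factor 2. We then bound $|u(X')|$ by 1. For a $1/2$-copy this gives

$$[\,|u|\,]_{1/2}^2\le2{\rm E}\big[|u(X)|\,\mathbf 1\{|\ell(X')-t|\le|\ell(X)-t|\}\big]\le2D+o(1).\tag{7}$$

Here we used Lemma A.2(b) and the fact that a normal density with variance $3/4$ is less than $1/2$.

For $b$ we use a $\rho$-copy, and we let $\ell(X')$ be the score of larger absolute value:

$$[\,|b|\,]_\rho^2\le2{\rm E}\big[|b(X)|\,\mathbf 1\{|\ell(X')|\ge|\ell(X)|\}\big]\le4{\rm E}[\,|b|\,\bar\Phi(\kappa|\ell|)]+o(1).$$

By log-concavity, $\bar\Phi(y)/\bar\Phi(y-L)$ is decreasing in $y$. At $y=\kappa L$ it is at most $2\bar\Phi(\kappa L)\le n^{-10}$. So $\bar\Phi(\kappa|z|)\le n^{-10}\omega(z)$ for $|z|>L$, and

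$$[\,|b|\,]_\rho^2\le4n^{-10}D+o(1).\tag{8}$$

*Step 3: the linear part of the deviation.* By the sign of $g$ and Lemma 5,

$$\Delta\le{\rm E}[(f_0-f)(\ell-t)]=\phi(t)-\|f^{=1}\|_2-t(\bar\Phi(t)-p)+o(1)\le C/n+o(1).$$

In particular, $\Delta^2\le CD/n+o(1)$.

Put $\mu={\rm E}u$. The component of $u^{=1}$ along $\ell$ has length $|{\rm E}[u\ell]|\le t|\mu|+\Delta$. By the choice of $\ell$ and Lemma A.2(c), the component of $g^{=1}$ orthogonal to $\ell$ has length $o(1)$. So the orthogonal component of $u^{=1}$ has length at most $\|b^{=1}\|_2+o(1)$. Also $\|b^{=1}\|_2^2\le[\,|b|\,]_\rho^2/\rho$. Together with (8), these bounds give

$$\|u^{=1}\|_2^2\le2t^2\mu^2+CD/n+o(1).$$

Put $u_*=u-\mu$ and $\Theta=nt^2\mu^2+D$. For $m\le m_0$, we obtain from (7) that

$$[u_*]_{\sigma_m}^2\le\sigma_m\|u^{=1}\|_2^2+(2\sigma_m)^2[u]_{1/2}^2\le Cm^2\Theta/n^2+o(1).\tag{9}$$

Since $|\mu|\le[\,|u|\,]_{1/2}$, we also have

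$$[\,|u_*|\,]_{1/2}^2\le4[\,|u|\,]_{1/2}^2\le8\Theta+o(1).\tag{10}$$

*Step 4: the second derivative.* Let $N'$ be the number of survivors among players $3,\dots,n$ under $f_\theta$. Put

$$K=\Pr\{N'=1\mid X_3,\dots,X_n\}-2\Pr\{N'=0\mid X_3,\dots,X_n\},$$

and define the symmetric bilinear form

$$B(v,v')=n(n-1){\rm E}[v(X_1)v'(X_2)K].$$

By multilinearity, $F''(\theta)=B(g,g)$. Since $|K|\le2$, it follows from (2), (7), and (8) that

$$|B(g,g)-B(u,u)|\le2n^2\big(2[\,|u|\,]_\rho[\,|b|\,]_\rho+[\,|b|\,]_\rho^2\big)\le D+o(1).$$

By inclusion–exclusion,

$$B(v,v')=n(n-1)\sum_{m=2}^n(-1)^{m-1}m\binom{n-2}{m-2}{\rm E}\Big[v(X_1)v'(X_2)\prod_{i=3}^mf_\theta(X_i)\Big].$$

By Lemma 5, $n{\rm E}f_\theta=1+O(\sqrt{L/n})+o(1)$, so (4) applies to $f_\theta$. For $m\le m_0$, we use Lemma 3 and the bound $m(12\sqrt m)^{m-2}/(m-2)!\le C2^{-m}$. For $m>m_0$, we take absolute values, discard the factors with $i>m_0$, and then use Lemma 3. The result is

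$$|B(v,v')|\le Cn^2\sum_{m=2}^{m_0}2^{-m}[v]_{\sigma_m}[v']_{\sigma_m}+n^3\tau\,[\,|v|\,]_{1/2}[\,|v'|\,]_{1/2}.$$

Since $n^3\tau\le1$, the estimates (9) and (10) yield

$$|B(u_*,u_*)|\le C\Theta+o(1),\qquad|B(1,u_*)|\le Cn\sqrt\Theta+o(1).$$

By Lemma A.2(c), $\alpha(f_\theta)\to0$ uniformly in $\theta$. So (5) applies to $f_\theta$. Removing two players changes the law of the number of survivors by $O(1/n)$. Hence ${\rm E}K=-1/e+O(\sqrt{L/n})+o(1)$, and eventually $B(1,1)\le-n^2/4$. Therefore

$$\begin{aligned}B(u,u)&\le-\tfrac14n^2\mu^2+Cn|\mu|\sqrt\Theta+C\Theta+o(1)\\&\le-\tfrac18n^2\mu^2+C(nt^2\mu^2+D)+o(1)\\&\le CD+o(1).\end{aligned}$$

The last line uses $t^2=O(L)$ and the assumption that $n$ is large. This completes the proof of (6).

*Step 5: conclusion.* By Taylor's formula and (6),

$$P(f)\le\beta_n-(ct-C)D+o(1).$$

Since $t=\sqrt{2L}+O(1)$, we can choose $n_0$ so that $ct-C\ge1$ for all $n\ge n_0$. Then $P(f)\to\beta_n$ and $D\to0$. Applying this to a sequence with $P(f)\to M_n(0+)$ gives $M_n(0+)=\beta_n$.

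Finally, for each $\varepsilon>0$, the function $\omega$ has a positive lower bound on $\{z:\varepsilon\le|z-t|\le1/\varepsilon\}$. As $\ell$ is asymptotically normal, $D\to0$ implies ${\rm E}|g|\to0$. □

**Lemma A.2.** Fix $n\ge3$, a real $t$, and $0<\sigma<1$. Consider a sequence of functions $\ell=\sum_s\ell_s\chi(x_s)$ with $\sum_s\ell_s^2=1$ and $\max_s|\ell_s|\to0$. Put $f_0=\mathbf 1\{\ell>t\}$.

(a) The vector $(\ell(X_1),\dots,\ell(X_n))$ converges in law to $(Z_1,\dots,Z_n)$.

(b) For all $x$ outside a set of probability $o(1)$, the following two approximations hold with error $o(1)$, uniformly over products of intervals.

- Given $X_1=x$, the vector $(\ell(X_i))_{i\ge2}$ has the law of $(Z_i)_{i\ge2}$ given $Z_1=\ell(x)$.
- Given $X=x$, the score $\ell(X')$ of a $\sigma$-copy has law $N(\sigma\ell(x),1-\sigma^2)$.

(c) We have $\|f_0^{=1}-\phi(t)\ell\|_2\to0$. In particular, $\alpha(f_0)\to0$.

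**Proof.** Part (a) is Lindeberg's central limit theorem.

In (b), the steps remain independent after conditioning, and the summands tend to 0 uniformly. The conditional means are exactly $-\rho\ell(x)$ and $\sigma\ell(x)$. In each case the conditional covariance has the form $\sum_s\ell_s^2\Sigma(x_s)$, with two fixed matrices $\Sigma(0)$ and $\Sigma(1)$. By the law of total covariance, its expectation is the required Gaussian covariance. Since $\sum_s\ell_s^4\to0$, it converges to that covariance in probability. Now apply Lindeberg's theorem to the centered sums. The limit has continuous marginals, so the convergence is uniform over products of intervals.

For (c), take any fixed $\sigma\in(0,1)$. By (3) and the central limit theorem, $[f_0]_\sigma^2$ tends to the probability that two standard normal variables with correlation $\sigma$ both exceed $t$. By the Hermite expansion, this probability is at most $\bar\Phi(t)^2+\sigma\phi(t)^2+\sigma^2$. On the other hand,

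$$[f_0]_\sigma^2\ge({\rm E}f_0)^2+\sigma\|f_0^{=1}\|_2^2 .$$

Since $\sigma$ can be arbitrarily small, $\limsup\|f_0^{=1}\|_2\le\phi(t)$. Together with ${\rm E}[f_0\ell]\to\phi(t)$, this proves (c). □

**Proof of Corollary 8.** The stated half-spaces give equality by the definition of $t$.

Let $A$ be measurable, and let $P_A$ be the probability in question. Choose continuous functions $F_j:\mathbb R^d\to[0,1]$ that converge to $\mathbf 1_A$ in Gaussian $L^1$. Take $d$ blocks of $T$ steps. Let $S(x)\in\mathbb R^d$ list the sums $T^{-1/2}\sum\chi(x_s)$ over these blocks.

As $T\to\infty$, the vector $(S(X_i))_i$ converges in law to $(Y_i)_i$. The advantages of the rule $F_j(S)$ are constant on each block, so they tend to 0 by (1). If $T=T_j$ grows fast enough, then the rules $f_j=F_j(S)$ satisfy $\alpha(f_j)\to0$ and $P(f_j)\to P_A$. By Theorem 7, $P_A\le\beta_n$.

By compactness of the unit sphere, we may also require that

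$$\sup_{|e|=1}\Big|\,{\rm E}\big|F_j(S)-\mathbf 1\{\langle e,S\rangle>t\}\big|-{\rm E}\big|F_j(Y_1)-\mathbf 1\{\langle e,Y_1\rangle>t\}\big|\,\Big|\to0 .$$

Suppose that $P_A=\beta_n$. By symmetry within the blocks, the normalized linear part of $f_j$ is $\langle e_j,S\rangle$ for some unit vector $e_j$. The second statement of Theorem 7 then gives

$${\rm E}\big|\mathbf 1_A(Y_1)-\mathbf 1\{\langle e_j,Y_1\rangle>t\}\big|\to0 .$$

Passing to a subsequence along which $e_j$ converges, we conclude that $A$ is one of the stated half-spaces, up to a null set. □
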